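# Sawtooth inexactness schedules are optimal for tunable oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Dessel and Glineur showed how to share a computational budget among the oracle calls of a given inexact method. On strongly convex problems, their schedules request ever more accurate gradients. We ask for the cheapest schedule when the method may also be chosen and the problem is, like their main test problem, piecewise quadratic with a possible kink of the gradient at the solution. More precisely, the optimality equation is positively homogeneous within a fixed distance of its root. If a gradient with error $\delta$ costs $\log(1/\delta)$, we prove that the deterministic dimension-free minimax cost of reaching distance $e^{-n}$ is

$$\Big(\tfrac{2\sqrt2}{3}+o(1)\Big)\,\beta^{-1/2}\,n^{3/2},\qquad \beta=-\log\big(1-\sqrt{\mu/L}\big).$$

The optimal schedule is a sawtooth, whereas every schedule of increasing accuracy costs $\Omega(n^2)$. We find the exponent and the constant for every cost $\log^\alpha(1/\delta)$. For the costs $\delta^{-r}$, the whole minimization costs asymptotically one oracle call. The upper bounds extend, with the same exponents, to all strongly convex semialgebraic composite problems.

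## 1. Introduction

An oracle is *tunable* when the user chooses the error of each answer and pays accordingly. Van Dessel and Glineur [15] consider a method whose guarantee depends on the errors through $\sum_k a_k\delta_k$. They minimize this sum for a given budget $\sum_k b_kh(\delta_k)$.

**Example 1.1** (*robust optimization over a convex hull*). The main test problem of [15] is to minimize over a simplex

$$f(x)=\frac\mu2\|x\|^2+\max_{\theta\in\operatorname{conv}\Theta}\Big\{\langle\theta,x\rangle-\frac\sigma2\|\theta-\bar\theta\|^2\Big\},$$

where $\Theta$ is finite. With a linearly convergent inner solver, a gradient with error $\delta$ costs a multiple of $\log(1/\delta)$. For $\mu>0$, the coefficients $a_k$ of the Fast Gradient Method grow geometrically, so the optimized errors decrease geometrically. Reaching distance $e^{-n}$ then costs about $\sqrt{L/\mu}\,n^2$.

This count ignores a feature of the example. Its gradient is piecewise affine. Near the solution it therefore varies in a positively homogeneous way, even where it is not differentiable.

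Drop the constraint for a moment, and buy $w=\nabla f(x)$ accurately at $x=x^*+u$. As long as $tu$ stays in the homogeneous region, the equation $\nabla f(x')=tw$ has the solution $x'=x^*+tu$. Hence $u=(x'-x)/(t-1)$, and any error in $x'$ is divided by $t-1$. Crude calls can thus deliver late digits of $x^*$. This raises the question:

> *How many oracle calls really have to be accurate, and what does the cheapest schedule look like?*

### 1.1. Related work

Besides [15], the works [1, 8, 9, 13] allocate accuracy by optimizing the guarantees of given methods. The closest minimax result is due to Paing and Jacot [11], for the cost $\delta^{-r}$. For $r>2$, their randomized multilevel method minimizes a strongly convex function at the cost of one call, up to a constant and a logarithm; they remove the logarithm in continuous time. For $r<2$, their best bound has an extra factor $(L/\mu)^{(2-r)/4}$. They measure the objective gap and need no homogeneity. Logarithmic costs lie outside their model.

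Magnifying a residual and passing it to a low-precision solver is the classical idea of iterative refinement. Kiełbasiński [7] applies it recursively to linear systems. The methods of [5, 17] apply it to linear and quadratic programs by rescaling explicit data. Brent [3] compares variable-precision root finders for scalar equations. Our upper bound is a black-box form of refinement, combined with Richardson extrapolation. We know of no earlier lower bound for it in the presence of kinks.

Two further ingredients are borrowed. The rate $1-\sqrt{\mu/L}$ is that of the Triple Momentum Method [16]; see also [14]. Drori and Taylor [4] proved it optimal with exact gradients. Our lower bound uses a chain of their type inside a resisting oracle [10]. Its new part is to homogenize such chains and join them in response to the accuracies that the method requests.

### 1.2. Contributions

- We show that *sawtooth* schedules suffice, and that every deterministic method must pay for one on some instance. Each tooth is one accurate call followed by a ramp of cheap calls.
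- We deduce the minimax cost, with its leading constant, for the logarithmic, polylogarithmic and power costs considered in [15]. For the logarithmic cost, $\sqrt{L/\mu}\,n^2$ becomes $(L/\mu)^{1/4}n^{3/2}$.
- For polylogarithmic costs, we show that the gain disappears if accuracy must increase, or if the homogeneity assumption is dropped.

### 1.3. Outline

Section 2 describes the oracle and the problems. Section 3 states the results. The longer proofs are in Appendix A. The results are asymptotic, and no numerical experiments are reported.

### 1.4. Preliminaries

**Problems.** Norms are Euclidean and logarithms are natural. Fix $0<\mu<L$ and put $\beta=-\log(1-\sqrt{\mu/L})$. We minimize $F=f+\Psi$ on $\mathbb R^d$. The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The function $\Psi$ is known, proper, closed and convex, and its proximal maps are free. The minimizer satisfies $\|x^*\|\le1$.

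**Normal map.** With $P=\operatorname{prox}_{\Psi/L}$, Robinson's normal map [12] is

$$G(z)=\nabla f(Pz)+L(z-Pz)\in\partial F(Pz).$$

It takes one gradient to evaluate, and $G=\nabla f$ when $\Psi=0$.

Let $X(v)$ minimize $F-\langle v,\cdot\rangle$. The equation $G(z)=v$ has the unique solution

$$Z(v)=X(v)+\big(v-\nabla f(X(v))\big)/L,$$

and $PZ(v)=X(v)$. Since $X$ is $1/\mu$-Lipschitz and $I-\nabla f/L$ is $(1-\mu/L)$-Lipschitz,

$$\|Z(v)-Z(v')\|\le\|v-v'\|/\mu. \tag{1}$$

Write $z^*=Z(0)$. As $\|Pz-x^*\|\le\|z-z^*\|$, it suffices to approximate $z^*$.

## 2. Tunable Oracles on Conical Problems

### 2.1. Impact of inexact oracles

A call $(y,\delta)$, with $0<\delta\le1/e$, returns an arbitrary vector $g$ such that

$$\|g-\nabla f(y)\|\le\delta\max\{1,\|y\|\}. \tag{2}$$

Its *precision* is $p=\log(1/\delta)\ge1$. The last factor in (2) prevents a method from gaining free accuracy by querying far away. Our methods only query a bounded set.

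**Lemma 2.1** (*a round*). For every $b\in(0,\beta)$ there are $N\in\mathbb N$ and $c>0$, depending only on $\mu,L,b$, with the following property. Suppose that $\|Z(v)-z^*\|\le1$ and $\|z-Z(v)\|\le\varrho\le2$. Given $z,v,\varrho$, one can compute a point within $e^{-bN}\varrho/8$ of $Z(v)$ using $N$ calls with $\delta=c\varrho$.

*Proof.* See Appendix A.1. ∎

To start, call the oracle at the origin with $\delta=\min\{1/e,L\}$. The point $-g/L$ is within distance $2$ of $z^*$. Repeated rounds with $v=0$ then give a schedule of linearly increasing precision, like that of [15].

### 2.2. Cost of inexact oracles

A call costs $h(\delta)$, and all other computations are free. We consider

$$h(\delta)=\log^\alpha(1/\delta)\quad(\alpha>0),\qquad\qquad h(\delta)=\delta^{-r}\quad(r>0).$$

As in the cost model of [15], the price does not depend on earlier answers. Savings from warm-starting an inner solver are therefore not counted.

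### 2.3. Conical problems

**Definition 2.2.** Let $R\in(0,1]$ and $\nu\in(0,\infty]$. A problem is *$(R,\nu)$-conical* if some map $G'$, with $G'(tu)=tG'(u)$ for $t\ge0$, satisfies

$$\|G(z^*+u)-G'(u)\|\le\mu\|u\|\,(\|u\|/R)^\nu\qquad\text{for }\|u\|<R.$$

For $\nu=\infty$, the right-hand side is zero and $1/\nu=0$. The map $G'$ is unknown and need not be linear.

**Lemma 2.3** (*magnification*). In an $(R,\nu)$-conical problem, let $z=z^*+u$ and $\|w-G(z)\|\le\Delta$. If $t\ge1$ and $t\|u\|<R$, then

$$\|Z(tw)-z-(t-1)u\|\le t\Big(\Delta/\mu+2\|u\|\,(t\|u\|/R)^\nu\Big).$$

*Proof.* Both $G(z^*+tu)$ and $tG(z)$ are within $\mu t\|u\|(t\|u\|/R)^\nu$ of $tG'(u)$. Apply (1) to $tw$ and $G(z^*+tu)$, noting that $z^*+tu=z+(t-1)u$. ∎

### 2.4. Guideline examples

Each problem below is conical for some $R>0$. None needs strict complementarity.

**Example 2.4** (*piecewise linear-quadratic problems*). If $f$ and $\Psi$ are piecewise linear-quadratic, then $G$ is piecewise affine and $\nu=\infty$. This covers Example 1.1, the elastic net and regularized squared hinge losses.

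**Example 2.5** (*softmax on a simplex*). If $f$ has a Lipschitz Hessian and $\Psi$ is polyhedral, then $P$ is piecewise affine and Taylor's formula gives $\nu=1$. This covers the other test problem of [15] when $\mu>0$.

**Example 2.6** (*semialgebraic problems*). If $f$ and $\Psi$ are semialgebraic, then $G$ is Lipschitz and semialgebraic. It therefore has a directional derivative $G'$ at $z^*$, attained uniformly over unit directions. The function

$$t\mapsto t^{-1}\sup_{\|u\|=t}\|G(z^*+u)-G'(u)\|$$

is semialgebraic and tends to zero. It is thus $O(t^\nu)$ for some $\nu>0$; see also [2]. Semidefinite constraints are included.

## 3. Optimal Inexactness Schedules

### 3.1. Framework

**Assumption A.** The problem is $(R,\nu)$-conical, and $\mu,L,R,\nu$ are known.

**Assumption B.** The method is deterministic and learns about $f$ only through (2). Its query points, precisions and stopping time may depend on all previous answers.

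### 3.2. Master problem

We optimize the method together with its schedule:

$$W(n)=\sup_d\ \inf_{\text{methods}}\ \sup_{\text{runs}}\ \sum_kh(\delta_k). \tag{3}$$

A run consists of a problem satisfying Assumption A and answers satisfying (2). On every run, the method must return $\hat x$ with $\|\hat x-x^*\|\le e^{-n}$. Limits are taken as $n\to\infty$ with the other parameters fixed.

#### 3.2.1. General solutions

**Theorem 3.1** (*teeth suffice*). Let $b<\beta$ and $N$ be as in Lemma 2.1. There is a constant $C=C(\mu,L,\nu,b)$ such that the following holds, with $C_R=C+\log(1/R)$.

Let $j$ be a positive multiple of $bN$, and let $D\ge j/\nu+C_R$. A point within $e^{-D}$ of $z^*$ can be turned into a point within $e^{-D-j}$ of $z^*$ by:

- a *peak*: one call of precision at most $D+j+C$; followed by
- a *ramp*: $j/b$ calls of precisions at most $(1+1/\nu)kb+C_R$, for $k=0,\dots,j/b-1$.

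*Proof.* See Appendix A.2. ∎

The price of the ramp does not depend on $D$, the number of digits already known. For a linear equation, one could shorten the bill again by refining recursively within the ramp, as in [7]. The next theorem rules this out for piecewise linear equations.

**Theorem 3.2** (*teeth are necessary*). For every $b>\beta$ there is a constant $C=C(\mu,L,b)\ge\log4$ with the following property. Consider a method admissible in (3) that makes at most $T$ calls on every run, in dimension $d\ge4T+4$. Then there are a run, integers $k_0,\dots,k_I\ge0$ and levels

$$D_0=\log4,\qquad D_{i+1}=D_i+bk_i+C,\qquad D_{I+1}\ge n,$$

such that the calls contain the following subsequence. For $i=0,\dots,I$ in turn, it has:

- one call of precision at least $D_i-C$, omitted when $i=0$; followed by
- $k_i$ calls of precisions at least $0,b,\dots,(k_i-1)b$.

In this run $\Psi=0$ and $f(x)=\phi(x-x^*)$, where $\phi$ is piecewise quadratic and positively homogeneous of degree two. The problem is thus $(R,\nu)$-conical for all $R$ and $\nu$.

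*Proof.* See Appendix A.3. ∎

#### 3.2.2. Closed-form solutions

**Theorem 3.3** (*polylogarithmic costs*). Let $h(\delta)=\log^\alpha(1/\delta)$ with $\alpha>0$, and set

$$a=\alpha+\frac1{\alpha+1},\qquad K=\frac1a\Big(1+\frac1\alpha\Big)^{\frac\alpha{\alpha+1}}\beta^{-\frac1{\alpha+1}}.$$

Then

$$K\le\liminf_{n\to\infty}\frac{W(n)}{n^a}\le\limsup_{n\to\infty}\frac{W(n)}{n^a}\le\Big(1+\frac1\nu\Big)^{\frac\alpha{\alpha+1}}K.$$

In particular $W(n)\sim Kn^a$ when $\nu=\infty$. For $\nu=\infty$ and $\alpha=1$,

$$W(n)\sim\frac{2\sqrt2}{3}\,\frac{n^{3/2}}{\sqrt\beta}.$$

*Proof.* See Appendix A.4. ∎

**Interpretation.** Take $\alpha=1$ and $\nu=\infty$. A tooth that gains $j$ digits at level $D$ costs about $D+j^2/(2\beta)$. The price per digit is smallest at $j=\sqrt{2\beta D}$. Of the roughly $n/\beta$ calls, only about $\sqrt{2n/\beta}$ are peaks, and they take half of the budget. For the cost $\log^2(1/\delta)$ of the toy example in [15], the exponent is $7/3$.

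**Proposition 3.4** (*when there is no gain*). Let $h(\delta)=\log^\alpha(1/\delta)$.

1. If (3) is restricted to methods whose precisions never decrease, its value is $\Omega(n^{\alpha+1})$.
2. If Assumption A is reduced to knowledge of $\mu$ and $L$, the value of (3) is asymptotic to $n^{\alpha+1}/((\alpha+1)\beta)$.

*Proof.* See Appendix A.5. ∎

Linearly increasing precision is therefore optimal on the full strongly convex class, but loses a power of $n$ on conical problems.

**Theorem 3.5** (*power costs*). Let $h(\delta)=\delta^{-r}$ with $r>0$, and put $\varepsilon=e^{-n}$. For every $\nu\in(0,\infty]$,

$$W(n)\sim(\mu\varepsilon)^{-r}=h(\mu\varepsilon).$$

*Proof.* See Appendix A.6. ∎

Here a single tooth is optimal. Its peak takes almost the whole budget, and $L$ does not appear in the leading term.

### 3.3. Practical extensions

These remarks concern polylogarithmic costs.

**Online version.** For fixed $b<\beta$, the schedule of Appendix A.4 uses $n$ only to stop. One infinite schedule therefore meets the upper bound of Theorem 3.3 for all large $n$, up to the factor $(\beta/b)^{1/(\alpha+1)}$.

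**Unknown radius.** An $(R,\nu)$-conical problem remains so for smaller $R$. If $R$ is unknown, one may use $R=1/n$, which is valid on each fixed problem for large $n$. This adds $O(\log n)$ to the starting level and to the precisions of $O(n)$ calls. The leading term is unchanged, because $a>1$ and $(p+s)^\alpha\le(1+\eta)p^\alpha+C_\eta s^\alpha$ for every $\eta>0$.

**Certificates.** By (1), an answer $w$ with $\|w-G(z)\|\le\Delta$ proves that $\|z-z^*\|\le(\|w\|+\Delta)/\mu$. Each peak thus checks the previous tooth without relying on Assumption A.

## 4. Conclusion

When the optimality equation is homogeneous near its root, almost all oracle calls can be crude, however small the target error. Kinks limit this gain to one level of refinement, which produces the sawtooth and the exponent $3/2$.

Theorem 3.2 concerns deterministic methods, and its instances have a dimension and a number of pieces that grow with $n$. We have not determined the polylogarithmic costs for randomized methods or for a bounded number of pieces. For finite $\nu$, the leading constant is known only within the factor stated in Theorem 3.3.

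## Appendix A. Miscellaneous proofs

### A.1. Proof of Lemma 2.1

We use the Triple Momentum Method in the form given in [14], with a proximal step placed as in [6]. No novelty is claimed for this solver. To our recollection, Upadhyaya, Berg Thomsen, Dieuleveut and Taylor have also given a proximal version with this rate.

Replace $f$ by $f-\langle v,\cdot\rangle$. Put $\rho=\sqrt{\mu/L}$, $q=1-\rho$, $\gamma=\sqrt{\mu L}$ and $\ell=L-\mu$. From $x_0=y_0=Pz$, iterate

$$\begin{aligned}
\bar x_{k+1}&=qx_k+\rho y_k-\nabla f(y_k)/\gamma,\\
x_{k+1}&=\operatorname{prox}_{\Psi/\gamma}(\bar x_{k+1}),\qquad s_{k+1}=\gamma(\bar x_{k+1}-x_{k+1})\in\partial\Psi(x_{k+1}),\\
y_{k+1}&=\tfrac{2\rho}{1+\rho}x_{k+1}+\tfrac q{1+\rho}\big(y_k-(\nabla f(y_k)+s_{k+1})/L\big).
\end{aligned}$$

**Exact gradients.** The scheme commutes with translations. Moving a linear term from $f$ to $\Psi$ leaves $x_k$ and $y_k$ unchanged. For the analysis, we may thus assume that $f$ and $\Psi$ both attain the minimum value $0$ at the origin.

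The function $\tilde f=f-\frac\mu2\|\cdot\|^2$ is convex, $\ell$-smooth and minimized at the origin. Put

$$g_k=\nabla\tilde f(y_k),\qquad \psi_k=\tilde f(y_k)-\frac{\|g_k\|^2}{2\ell}\ge0,\qquad Q_k=\gamma\langle s_k,x_k\rangle\ge0.$$

The iteration gives

$$\gamma x_{k+1}+s_{k+1}=q\gamma x_k-g_k,\qquad y_{k+1}=\tfrac{2\rho}{1+\rho}x_{k+1}+q^2\Big(y_k-\frac{g_k+s_{k+1}}\ell\Big). \tag{4}$$

Let $k\ge1$. Take the standard inequality

$$\tilde f(y)\ge\tilde f(y_k)+\langle g_k,y-y_k\rangle+\|\nabla\tilde f(y)-g_k\|^2/(2\ell)$$

at $y=y_{k-1}$ and $y=0$, with weights $q^2$ and $1-q^2$. Using the second identity in (4), we obtain

$$\ell(\psi_k-q^2\psi_{k-1})\le2q\gamma\langle g_k,x_k\rangle-\|g_k\|^2-q^2\langle g_k,s_k\rangle.$$

Adding the squared norm of the first identity in (4) gives

$$\ell\psi_k+\gamma^2\|x_{k+1}\|^2+2Q_{k+1}+\|s_{k+1}\|^2\le q^2\big(\ell\psi_{k-1}+\gamma^2\|x_k\|^2-\langle g_k,s_k\rangle\big).$$

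By convexity, $\langle s_k,x_{k+1}-x_k\rangle\le\Psi(x_{k+1})\le\langle s_{k+1},x_{k+1}\rangle$. Hence

$$-\langle g_k,s_k\rangle=\langle s_k,\gamma x_{k+1}+s_{k+1}-q\gamma x_k\rangle\le Q_k+Q_{k+1}+\tfrac12\|s_k\|^2+\tfrac12\|s_{k+1}\|^2.$$

It follows that

$$V_k=\ell\psi_{k-1}+\gamma^2\|x_k\|^2+Q_k+\tfrac12\|s_k\|^2$$

satisfies $V_{k+1}\le q^2V_k$. Also $V_1\le\ell\psi_0+\|q\gamma x_0-g_0\|^2=O(\varrho^2)$. In the original coordinates, $\|x_{N-1}-X(v)\|\le C_0q^N\varrho$ with $C_0=C_0(\mu,L)$.

**Inexact gradients.** Every update is Lipschitz in the previous iterates and in the gradient error, with constants depending only on $\mu,L$. By induction, for fixed $N$ the inexact iterates stay bounded and differ from the exact ones by $O_N(\delta)$.

After $N-1$ steps, use the last call to evaluate $x_{N-1}+(v-\nabla f(x_{N-1}))/L$, with the original $f$. The result is within $C_0q^N\varrho+C_N\delta$ of $Z(v)$. Since $q=e^{-\beta}$, we can choose $N$ with $C_0q^N\le e^{-bN}/16$. Then choose $c\le1/(2e)$ with $C_Nc\le e^{-bN}/16$. ∎

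### A.2. Proof of Theorem 3.1

Put $\varepsilon=e^{-D}$, $\vartheta=e^{-bN}$ and $m=j/(bN)$. The given point is $z=z^*+u$ with $\|u\|\le\varepsilon$. Since $\|Pz\|\le2$, one call of precision at most $D+j+C$ gives $w$ with $\|w-G(z)\|\le\mu\varepsilon\vartheta^m/8$.

For $0\le i<m$, define $t_i$ by

$$t_i\varepsilon=\tfrac R2\big(\vartheta^{i+1}/16\big)^{1/\nu}.$$

The condition on $D$ ensures $t_i\ge2$ if $C$ is large enough. Lemma 2.3 gives

$$\|Z(t_iw)-z-(t_i-1)u\|\le t_i\varepsilon\vartheta^{i+1}/4. \tag{5}$$

In particular $\|Z(t_iw)-z^*\|\le\frac54t_i\varepsilon\le1$.

We construct $u_i$ with $\|u_i-u\|\le\varepsilon\vartheta^i$, starting from $u_0=0$. By (5), the point $z+(t_i-1)u_i$ is within $\varrho_i=2t_i\varepsilon\vartheta^i\le1$ of $Z(t_iw)$. One round gives $\hat z$ within $t_i\varepsilon\vartheta^{i+1}/4$ of $Z(t_iw)$. Set $u_{i+1}=(\hat z-z)/(t_i-1)$. By (5) again,

$$\|u_{i+1}-u\|\le\frac{t_i\varepsilon\vartheta^{i+1}}{2(t_i-1)}\le\varepsilon\vartheta^{i+1}.$$

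Return $z-u_m$. The calls of round $i$ have indices $k\ge iN$ and precision $\log(1/(c\varrho_i))\le(1+1/\nu)ibN+C_R$. ∎

### A.3. Proof of Theorem 3.2

Since $b>\beta$, we can choose $\mu<\mu_0<L_0<L$ with $q:=1-\sqrt{\mu_0/L_0}=e^{-b}$. In this proof, $\ell=L_0-\mu_0$ and $\gamma=\sqrt{\mu_0L_0}$. Then

$$\gamma-\mu_0=\gamma q,\qquad L_0-\gamma=L_0q,\qquad \frac{\mu_0}{1-q^2}\le\gamma. \tag{6}$$

Two small constants $\tau,\omega>0$ will be chosen in terms of $\mu,L,b$ alone.

**Step 1: a chain.** Let $m\ge1$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Define $\xi$ by

$$\xi_t=\tau q^t\sqrt{1-q^2}\quad(t<m),\qquad \xi_m=\tau q^m.$$

For every $k\le m$, the tail $(\xi_t)_{t\ge k}$ has norm $\tau q^k$. Put

$$\theta^t=\mu_0\sum_{i<t}\xi_ie_i+\gamma\xi_te_t\quad(t<m),\qquad \theta^m=\mu_0\xi,\qquad \Theta_k=\operatorname{conv}\{\theta^0,\dots,\theta^k\}.$$

*Claim.* If $k<m$ and $w_t=0$ for all $t\ge k$, then the projection of $L_0\xi+\ell w$ onto $\Theta_m$ lies in $\Theta_k$.

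Let $\theta$ be the projection onto $\Theta_k$, and let $g=L_0\xi+\ell w-\theta$. Then $g_t=L_0\xi_t$ for $t>k$, and $g_t\ge L_0q\xi_t$ for $t\ge k$. For $k\le t\le m-2$, (6) gives

$$\langle g,\theta^{t+1}-\theta^t\rangle=-\gamma q\xi_tg_t+\gamma\xi_{t+1}g_{t+1}\le-\gamma L_0q^2\xi_t^2+\gamma L_0\xi_{t+1}^2=0.$$

Likewise,

$$\langle g,\theta^m-\theta^{m-1}\rangle\le L_0q^2\xi_{m-1}^2\Big(\frac{\mu_0}{1-q^2}-\gamma\Big)\le0.$$

Thus $\langle g,\theta^t-\theta\rangle\le\langle g,\theta^k-\theta\rangle\le0$ for all $t>k$. So $\theta$ is also the projection onto $\Theta_m$, as claimed.

**Step 2: a homogeneous block.** On $\mathbb R\times\mathbb R^{m+1}$, define

$$\Phi_m(s,w)=\frac{\mu_0}2\big(s^2+\|w\|^2\big)+\max_{\lambda\ge0,\ \theta\in\lambda\Theta_m}\Big\{\lambda s+\langle\theta,w\rangle-\frac{\lambda^2+\|\theta-\lambda L_0\xi\|^2}{2\ell}\Big\}.$$

The maximum is over a polyhedral cone. For $L_0\tau<1$,

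$$\lambda^2+\|\theta-\lambda L_0\xi\|^2\ge(1-L_0\tau)^2\|(\lambda,\theta)\|^2.$$

Hence $\Phi_m$ is piecewise quadratic, positively homogeneous of degree two and $\mu_0$-strongly convex. Its gradient is $\mu_0(s,w)+(\lambda,\theta)$, where $(\lambda,\theta)$ is the maximizer. This gradient is Lipschitz with constant $\mu_0+\ell(1-L_0\tau)^{-2}$, which is less than $L$ for small $\tau$. We need two more properties.

**(P1)** Suppose that $k<m$ and $w_t=0$ for $t\ge k$. Then the $e_t$-components of $\nabla\Phi_m(s,w)$ vanish for $t>k$, and the other components do not depend on $m$. For small $\tau$, the $e_k$-component has size at most $q^k\|(s,w)\|/4$.

Indeed, for fixed $\lambda>0$, the best $\theta/\lambda$ is the projection of $L_0\xi+\ell w/\lambda$ onto $\Theta_m$. By the claim, we may replace $\Theta_m$ by $\Theta_k$. The resulting problem does not depend on $m$, because the tail of $\xi$ after index $k$ has norm $\tau q^{k+1}$. The $e_k$-component lies in $[0,\lambda\gamma\tau q^k]$, and $\lambda\le L\|(s,w)\|$. It suffices to take $4L\gamma\tau\le1$.

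**(P2)** Put $\bar s=1/\ell+L_0\tau^2$, $\zeta^m=-\xi/\bar s$ and $\Lambda=\mu_0+1/\bar s\le L_0$. Then

$$\nabla\Phi_m(1,\zeta^m)=(\Lambda,0).$$

Indeed, at $(s,w)=(\bar s,-\xi)$, the feasible point $(\lambda,\theta)=(1,\mu_0\xi)$ is a stationary point of the concave objective. The gradient there is $(\mu_0\bar s+1,0)$, and we rescale.

The tail of $\zeta^m$ from index $k$ has norm $\chi q^k$, where $\chi=\tau/\bar s$. Its last entry is $-\chi q^m$. Take $\tau$ so small that also $\chi\le1$ and $4L\chi\le1$.

**Step 3: joining blocks.** Take lengths $m_0,\dots,m_I$ and an orthonormal family consisting of $u_i,v_{i,0},\dots,v_{i,m_i}$ for $0\le i\le I$. Let $(s_i,w_i)$ be the coordinates of $z\in\mathbb R^d$ in block $i$, and let $z_\perp$ be its remaining component. With $r_i=-\omega w_{i,m_i}$, define

$$\phi(z)=\sum_{i=0}^I\Phi_{m_i}(s_i,w_i)+\frac{\mu_0}2\|z_\perp\|^2+\Lambda\sum_{i=0}^{I-1}\Big(\frac12r_i^2-r_is_{i+1}\Big).$$

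We call the terms of the last sum *links*. They act on disjoint pairs of coordinates, so their total Hessian has norm at most $2L_0\omega$. For small $\omega\le1/4$, the function $\phi$ is therefore $\mu$-strongly convex and $L$-smooth, whatever the lengths.

Set $\sigma_0=1/4$ and $\sigma_{i+1}=\omega\chi q^{m_i}\sigma_i$. Let $x^*$ have coordinates $-\sigma_i(1,\zeta^{m_i})$ in block $i$, and no other component. The part of $x^*$ in blocks $i,i+1,\dots$ has norm at most $2\sigma_i$, so $\|x^*\|\le1$. The function $f(x)=\phi(x-x^*)$ is an admissible instance with minimizer $x^*$.

The links give the following cancellation.

**(P3)** Suppose that $y$ is orthogonal to $v_{i,m_i}$ and to all blocks after $i$. Then the blocks after $i$ and the links of index at least $i$ together contribute zero to $\nabla f(y)$.

Indeed, at $z=y-x^*$ we have $r_j=s_{j+1}=\sigma_{j+1}$ for $i\le j<I$. Link $j$ then has gradient $-\Lambda\sigma_{j+1}u_{j+1}$. By (P2), block $j+1$ has the opposite gradient.

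**Step 4: the resisting oracle.** The oracle chooses the lengths and vectors during the run. In state $(i,k)$, it has fixed all blocks before $i$, together with $u_i,v_{i,0},\dots,v_{i,k-1}$. It starts in state $(0,0)$ and keeps two promises:

- $m_i>k$;
- each new vector is orthogonal to all fixed vectors and all queries so far, including the current one.

Let $\bar x$ be the projection of $x^*$ onto the span of the fixed vectors. It does not depend on later choices. For every completion of the instance,

$$L\|x^*-\bar x\|\le L(\chi q^k\sigma_i+2\sigma_{i+1})\le\sigma_iq^k/2. \tag{7}$$

Consider a call $(y,\delta)$. The point $y-\bar x$ has zero coordinates along all unfixed vectors. The blocks after $i$ and the links of index at least $i$ therefore contribute nothing to $\nabla\phi(y-\bar x)$. By (P1),

$$\nabla\phi(y-\bar x)=g+\eta\,v_{i,k},\qquad |\eta|\le\tfrac12q^k\max\{1,\|y\|\},$$

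where $g$ and $\eta$ do not depend on later choices. By (7), this vector is within $\sigma_iq^k/2$ of $\nabla f(y)$. The oracle answers as follows.

- **(a)** If $\delta\ge q^k$, it returns $g$ and keeps its state.
- **(b)** If $\sigma_iq^k\le\delta<q^k$, it fixes $v_{i,k}$, returns $g+\eta v_{i,k}$ and moves to $(i,k+1)$.
- **(c)** If $\delta<\sigma_iq^k$, it sets $m_i=k+1$ and fixes $v_{i,k}$, $v_{i,k+1}$ and $u_{i+1}$. By (P3), $\nabla f(y)$ no longer depends on later choices. It returns this exact gradient and moves to $(i+1,0)$.

In each case, (2) holds for every completion.

Suppose that the method stops in state $(I,k)$ with output $\hat x$. Set $m_I=k+1$, and choose the last two vectors orthogonal also to $\hat x$. Then

$$e^{-n}\ge\|\hat x-x^*\|\ge\chi q^k\sigma_I. \tag{8}$$

Each call uses at most four dimensions, and the start and end use four more. Thus $d\ge4T+4$ suffices. The method cannot request call $T+1$, since the first $T$ answers extend to a valid run.

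**Step 5: reading off the schedule.** Put $k_i=m_i-1$, $D_i=\log(1/\sigma_i)$ and $C=\log(1/(\omega\chi q))\ge\log4$. Then $D_{i+1}=D_i+bk_i+C$, and (8) gives $D_{I+1}\ge n$.

The $k_i$ calls of type (b) in block $i$ have precisions greater than $0,b,\dots,(k_i-1)b$. The call of type (c) that opens block $i+1$ has precision greater than $D_i+bk_i=D_{i+1}-C$. ∎

### A.4. Proof of Theorem 3.3

For $b>0$, define

$$\Gamma_b(D,j)=D^\alpha+\frac{j^{\alpha+1}}{(\alpha+1)b}.$$

Differentiation shows that

$$\pi_b(D):=\min_{j>0}\frac{\Gamma_b(D,j)}j=\Big(1+\frac1\alpha\Big)^{\frac\alpha{\alpha+1}}b^{-\frac1{\alpha+1}}D^{a-1},$$

with minimizer $J_b(D)=((1+1/\alpha)bD^\alpha)^{1/(\alpha+1)}$. Note that $a>1$ and $\int_0^n\pi_\beta=Kn^a$.

**Upper bound.** Fix $b<\beta$ and put $b'=b(1+1/\nu)^{-\alpha}$. Use Lemma 2.1 to reach a large constant level $D_0$. Let $j_i$ be $J_{b'}(D_i)$ rounded up to a multiple of $bN$, and set $D_{i+1}=D_i+j_i$.

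We have $j_i\to\infty$ and $j_i=o(D_i)$. So Theorem 3.1 applies at every level if $D_0$ is large enough. As $i\to\infty$, tooth $i$ costs at most

$$(1+o(1))\,\Gamma_{b'}(D_i,j_i)=(1+o(1))\,j_i\pi_{b'}(D_i)\le(1+o(1))\int_{D_i}^{D_{i+1}}\pi_{b'}.$$

Stop at the first $D_i\ge n$, which is $(1+o(1))n$. The total cost is at most $(1+o(1))\int_0^n\pi_{b'}$, uniformly in $d$. Let $b\uparrow\beta$.

**Lower bound.** Fix $b>\beta$ and take $d\ge4n^{\alpha+2}+4$. We may assume that the method costs at most $n^{\alpha+2}$ on every run. Each call costs at least $1$, so Theorem 3.2 applies. With $j_i=D_{i+1}-D_i$, tooth $i$ costs at least

$$c_i=(D_i-C)_+^\alpha+\frac{(j_i-C-b)_+^{\alpha+1}}{(\alpha+1)b}.$$

Fix $\eta>0$. We have

$$D_{i+1}^\alpha\le(1+\eta)(D_i-C)_+^\alpha+C_\eta(j_i+C)^\alpha.$$

Since $(j+C)^\alpha=o(j^{\alpha+1})$ as $j\to\infty$, there is a constant $C'_\eta$ such that

$$\int_{D_i}^{D_{i+1}}\pi_b\le j_i\pi_b(D_{i+1})\le\Gamma_b(D_{i+1},j_i)\le(1+\eta)c_i+C'_\eta.$$

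Sum over the indices with $D_i<n$, of which there are at most $n/C+1$. This gives

$$\int_{D_0}^n\pi_b\le(1+\eta)\sum_ic_i+O(n).$$

Divide by $n^a$ and let $n\to\infty$. Then let $\eta\downarrow0$ and $b\downarrow\beta$. ∎

### A.5. Proof of Proposition 3.4

For both lower bounds, choose $b$ and $d$ as in the lower bound of A.4.

**Part 1.** In the subsequence of Theorem 3.2, give the peak of tooth $i$ the depth $D_i$. Give its ramp call of index $k$ the depth $D_i+kb$.

Precisions never decrease, so this ramp call has precision at least $\max\{D_i-C,kb\}$. Every call of depth $D$ therefore has precision at least $(D-C)/2$.

The depths start below a constant, increase by at most $b+C$ at a time, and reach $n-b-C$. Hence $\Omega(n)$ calls have precision $\Omega(n)$.

**Part 2.** Repeated rounds with $v=0$ give the upper bound, on letting the parameter of Lemma 2.1 tend to $\beta$.

For the lower bound, use the notation of Step 1 in A.3, with $\tau\le\min\{1,1/\gamma\}$. Let $w(x)$ be the coordinates of $x$ along orthonormal vectors $v_0,\dots,v_m$, and set

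$$f(x)=\frac{\mu_0}2\|x\|^2+\max_{\theta\in\Theta_m}\Big\{\langle\theta,w(x)\rangle-\frac1{2\ell}\|\theta-L_0\xi\|^2\Big\}.$$

This function is $\mu_0$-strongly convex and $L_0$-smooth. Its minimizer is $-\sum_t\xi_tv_t$.

Suppose that $v_0,\dots,v_{k-1}$ are fixed, with the same promises as in A.3. By the claim of Step 1, the gradient is a known vector plus a known multiple of $v_k$, of size at most $q^k$. If $\delta\ge q^k$, omit this multiple. Otherwise fix $v_k$, answer exactly and increase $k$.

At the end, set $m=k+1$ and choose the remaining vectors orthogonal also to the output. Then $e^{-n}\ge\tau q^k$, so $k\ge n/b-O(1)$. The cost is at least

$$\sum_{t<k}(tb)^\alpha\ge(1-o(1))\frac{n^{\alpha+1}}{(\alpha+1)b}.$$

Let $b\downarrow\beta$. ∎

### A.6. Proof of Theorem 3.5

**Upper bound.** Use rounds with $v=0$ until $z=z^*+u$ is guaranteed to satisfy $\|u\|\le n\varepsilon$. Their costs form a geometric series with sum $O((n\varepsilon)^{-r})$.

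Make one call at $Pz$ with $\delta=(1-1/n)\mu\varepsilon$. It gives $w$ with $\|w-G(z)\|\le(1+n\varepsilon)\delta$. For $t=\varepsilon^{-1/2}$, Lemma 2.3 yields

$$\|Z(tw)-z-(t-1)u\|\le t\varepsilon\big(1-1/n+o(1/n)\big).$$

In particular $\|Z(tw)-z^*\|\to0$. Starting from $z$ with $\varrho=2$, rounds with $v=tw$ reach a point $\hat z$ within $\varepsilon^{3/4}$ of $Z(tw)$. They cost $O(\varepsilon^{-3r/4})$.

The estimate $\hat u=(\hat z-z)/(t-1)$ satisfies

$$\|\hat u-u\|\le\varepsilon\big(1-1/n+o(1/n)\big)\le\varepsilon$$

for large $n$. Return $P(z-\hat u)$. The total cost is $(1+o(1))(\mu\varepsilon)^{-r}$.

**Lower bound.** We use the standard two-point argument, as in [11]. Run the method on $f=\frac\mu2\|x\|^2$ and $\Psi=0$, with exact answers. Suppose that every call has $\delta>\mu\varepsilon$.

For a unit vector $v$ and some $s\in(\varepsilon,1]$, the same answers are then valid for both functions $\frac\mu2\|x\pm sv\|^2$. No output is within $\varepsilon$ of both minimizers. Some call must therefore cost at least $(\mu\varepsilon)^{-r}$. ∎
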